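# Exact and Attained Intrinsic Bayesian Cramér-Rao Bounds, with an Application to Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a finite-sample lower bound on the Bayes risk for a parameter in a Riemannian manifold. The intrinsic Van Trees inequality of Bouchard, Renaux, Ginolhac and Breloy neglects third-order terms in the error. It also requires a global frame and an integral condition on the estimator. The bound proved here needs none of these, and its curvature term does not depend on the estimator. A cut locus costs only an explicit, exponentially small term. On nonpositively curved symmetric spaces we obtain a closed-form matrix inequality. We determine exactly when it reads $\bar C\succeq(\bar F_B+\frac23\mathrm{Ric})^{-1}$: every irreducible factor must satisfy $|\mathcal R|\le|\mathrm{Ric}|$. On Hermitian positive definite matrices this inequality is attained at every level of information. In a second part, we deduce a closed-form bound for the Gaussian model with an inverse Wishart prior, and an attained finite-sample minimax bound for arbitrary covariance estimators.

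## I. Introduction

A performance bound tells us how well any estimator can do in a given experiment. For a random parameter in $\mathbb R^d$, the standard one is the Van Trees inequality [2]. It holds at every sample size, its right-hand side does not involve the estimator, and Gaussian posteriors attain it. Gill and Levit [3] added weight functions, which were later optimized by Tsang [7] and Young [8].

Many parameters, such as rotations, subspaces and covariance matrices, belong to a manifold, where error is measured by geodesic distance. Smith [4] derived a Cramér-Rao bound for this setting, and Bouchard, Renaux, Ginolhac and Breloy [1] derived its Bayesian counterpart. Both rest on a truncated expansion of the Riemannian logarithm. The three properties above are therefore not guaranteed. In fact, the truncated inequality can fail (Remark 2).

Our aim is to recover these properties in curved spaces. The contributions are as follows.

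- **An exact bound** (Theorem 1). It covers every complete manifold of positive injectivity radius and every smooth positive quadratic form in the error. Van Trees inequalities on manifolds were also given by Jupp [5], for smooth losses, and by Sun, Lin and Liu [6]. The latter contains a curvature term arising from the derivative of the estimator's error, which is removed in the large-sample limit. Butler and Levit [9] obtained second-order risk expansions in Gaussian noise, and Wahl [10] treated group-equivariant models. Our curvature correction is both non-asymptotic and independent of the estimator.

- **Its sharp form on symmetric spaces** (Theorem 2). We classify the nonpositively curved symmetric spaces on which the correction $\frac23\mathrm{Ric}$ is exactly valid. For spaces of complex type we show that the bound is attained and find all equality cases. The closest results we know are uncertainty principles, which correspond to experiments without data. Kristály [11] proved the Euclidean inequality, and a curvature-weighted refinement, on Cartan-Hadamard manifolds. Shifted versions appear in [12], [13]. In [12, Cor. 3.1] the constant on hyperbolic space of dimension $d\ge3$ is at most $(d-2)^2/4$. Corollary 1(iii) gives the Euclidean constant $d^2/4$ with the shift $d(d-1)/6$.

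- **Bounds for covariance matrices** (Theorems 3 and 4). For the example of [1] we obtain a closed form that includes curvature. We also prove that the Euclidean minimax bound holds at every sample size and cannot be improved.

Several ingredients are classical. The weight field follows [3]. Completing a square with an auxiliary vector field goes back to Barta [14] and is standard for Hardy inequalities. Conjugating the Laplacian by the square root of the volume density comes from the heat parametrix [15] and from harmonic analysis on symmetric spaces [16]. The key step here is to choose the auxiliary field so that it cancels the estimator-dependent term of [1] to all orders.

Section II recalls the known inequalities and the geometry we use. Section III proves the general bound and its form on symmetric spaces. Section IV treats covariance matrices, and Section V compares numerical values.

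*Notations.* $\mathcal M$ is a complete connected Riemannian manifold of dimension $d$, with distance $d_R$ and injectivity radius $\mathrm{inj}$. Its curvature tensor, Ricci curvature and scalar curvature are $\mathcal R$, $\mathrm{Ric}$ and $\mathrm{Scal}$. In an orthonormal basis, $|\mathcal R|^2=\sum\mathcal R_{ijkl}^2$ and $|\mathrm{Ric}|^2=\sum\mathrm{Ric}_{ij}^2$. We write $A\succeq B$ when $A-B$ is positive semidefinite, $A^*$ for the conjugate transpose, and $\lambda_+=\max(\lambda,0)$. Densities on $\mathcal M$ refer to the Riemannian volume.

## II. Bayesian bounds and Riemannian background

### A. The Van Trees inequality and its intrinsic approximation

Let $f(y,\theta)=f(y|\theta)f_{\rm prior}(\theta)$ be the joint density of the data and the parameter, where $y$ ranges over a $\sigma$-finite measure space. The score is $s=\nabla_\theta\log f$. The error of a measurable estimator $\hat\theta(y)$ is $\varepsilon=\log_\theta\hat\theta$. It is defined almost surely, because cut loci have zero volume.

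In an orthonormal frame $\{\Omega_i\}$, put $C=\mathbb E[\varepsilon\varepsilon^T]$ and $F_B=\mathbb E[ss^T]$. Their traces $\mathbb E\,d_R^2(\hat\theta,\theta)$ and $\mathbb E|s|^2$ make sense without a frame. In $\mathbb R^d$, the Van Trees inequality is
$$C\succeq F_B^{-1}.\tag{1}$$
The main theorem of [1] states that
$$C+\tfrac13\big(F_B^{-1}R_m(C)+R_m(C)F_B^{-1}\big)\succeq F_B^{-1},\tag{2}$$
where $R_m(C)_{ij}=\mathbb E\langle\mathcal R(\varepsilon,\Omega_i)\Omega_j,\varepsilon\rangle$. Its derivation drops a term $O(|\varepsilon|^3)$. It assumes a smooth global frame in which $\iint\langle\nabla_{\Omega_j}(f\varepsilon),\Omega_i\rangle=0$ for all $i,j$. For a symmetric endomorphism $W$ of one tangent space, we likewise set $R_m(W)_{ij}=\sum_{k,l}\langle\mathcal R(\Omega_k,\Omega_i)\Omega_j,\Omega_l\rangle W_{kl}$.

### B. Volume density and wrapped Gaussian distributions

Let $a\in\mathcal M$ be a possible value of the estimator. Set $r=d_R(a,\theta)$ and $x=-\log_\theta a$. Unless stated otherwise, derivatives act on $\theta$ with $a$ fixed, and expectations are taken at $a=\hat\theta(y)$.

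Let $J(a,\theta)$ be the volume density in normal coordinates centered at $a$. For $r<\mathrm{inj}$ we have $x=\nabla(r^2/2)$ and
$$\operatorname{div}x=d+\langle x,\nabla\log J\rangle.\tag{3}$$
Near $a$, we have $\nabla x=I-\frac13\mathcal R(\cdot,x)x+O(r^3)$ and $\log J=-\frac16\mathrm{Ric}(x,x)+O(r^3)$. Define
$$\kappa(a,\theta)=|\nabla\log J|^2-2\Delta\log J,\qquad\text{so that}\qquad\kappa(\theta,\theta)=\tfrac23\mathrm{Scal}(\theta).\tag{4}$$

When $\mathrm{inj}=\infty$, the *wrapped Gaussian* $\mathcal{WN}(a,C_0)$ is the law of $\exp_a\xi$ with $\xi\sim\mathcal N(0,C_0)$; see, e.g., [19]. Its density is proportional to $J^{-1}\exp(-\frac12\langle\xi,C_0^{-1}\xi\rangle)$.

## III. Exact intrinsic Bayesian Cramér-Rao bound

We first give the hypotheses, then the general theorem, and finally its sharp form on symmetric spaces.

### A. Hypotheses

**Assumption 1.** For almost every $y$, the function $f(y,\cdot)$ belongs to $W^{1,1}_{\rm loc}(\mathcal M)$.

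The density may vanish. Its weak gradient is zero almost everywhere on $\{f=0\}$, so $\nabla f=fs$.

Choose smooth fields $G\succ0$ and $W$ of symmetric endomorphisms. Write $\langle u,v\rangle_G=\langle Gu,v\rangle$. For a vector field $Z$ and any orthonormal basis $(e_j)$, set
$$S=Ws+\operatorname{div}W,\qquad \mathcal DZ=\sum_j\langle\nabla_{e_j}(GZ),We_j\rangle.\tag{5}$$

**Assumption 2.** The expectations of $|S|_G^2$, $|\operatorname{Tr}(WG)|$ and $\operatorname{Tr}(WGW)$ are finite.

The field $G$ defines the loss. If it has constant coefficients in a frame, then $\mathbb E|\varepsilon|_G^2=\operatorname{Tr}(GC)$. The field $W$ is free, and plays the role of $F_B^{-1}$. When $\mathbb E|s|^2<\infty$, Fubini's theorem gives $\mathbb E[s|\theta]=\nabla\log f_{\rm prior}$. Hence, with $F_\theta$ the Fisher information of the likelihood,
$$\mathbb E|S|_G^2=\mathbb E\operatorname{Tr}(WGWF_\theta)+\mathbb E|W\nabla\log f_{\rm prior}+\operatorname{div}W|_G^2.\tag{6}$$

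Fix a radius $\iota$ such that either $0<\iota<\mathrm{inj}$ or $\iota=\mathrm{inj}=\infty$. A *corrector* is a smooth map $U(a,\theta)\in T_\theta\mathcal M$ on $\{r\le\iota\}$ such that
$$\langle x,U\rangle_G\le\mathcal Dx-\operatorname{Tr}(WG).\tag{7}$$
Its *potential* is $V=|U|_G^2-2\mathcal DU$.

**Lemma 1.** There is always a corrector for which (7) is an equality.

*Proof.* Let $\psi(\theta,\xi)$ be the right-hand side of (7) at $a=\exp_\theta(-\xi)$. It is smooth for $|\xi|<\mathrm{inj}$. At $a=\theta$ we have $x=0$ and $\nabla x=I$, so $\psi(\theta,0)=0$. Therefore
$$U=G^{-1}\int_0^1(\nabla_\xi\psi)(\theta,tx)\,dt\tag{8}$$
satisfies $\langle x,U\rangle_G=\psi(\theta,x)$. ∎

**Assumption 3.** There is a prior-integrable function $\bar V$ such that $V(a,\theta)\le\bar V(\theta)$ whenever $r\le\iota$.

This is automatic if $\iota<\infty$ and the prior has compact support. None of the three assumptions involves the estimator or a frame.

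### B. Main theorem

**Theorem 1 (Exact intrinsic Bayesian Cramér-Rao bound).** Suppose Assumptions 1–3 hold, and put $\lambda=2\operatorname{Tr}(WG)-\bar V$. Let $\hat\theta$ be any estimator.

(i) If $\iota=\infty$, then
$$\mathbb E|\varepsilon|_G^2\ \ge\ \mathbb E\lambda-\mathbb E|S|_G^2.\tag{9}$$
If (7) is an equality, the difference between the two sides of (9) is
$$\mathbb E|S+x+U|_G^2+\mathbb E[\bar V-V].\tag{10}$$

(ii) If $\iota<\infty$, let $\tau>0$ and $\Lambda\ge0$ be constants such that $\lambda I\preceq\Lambda G$ and, on $\{r\le\iota\}$, $\langle Wx,x+U\rangle_G\le\frac\tau4|x|_G^2$. Then
$$\mathbb E|\varepsilon|_G^2\ \ge\ \mathbb E\lambda-\mathbb E|S|_G^2-\mathbb E[\lambda_+]\exp\Big(\frac{2\Lambda-\iota^2}{2\tau}\Big).\tag{11}$$

*Proof.* Fix $y$ and let $a=\hat\theta(y)$. For a compactly supported Lipschitz field $Z$, the divergence of $fWGZ$ integrates to zero. This reads
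$$\int f\langle S,Z\rangle_G=-\int f\,\mathcal DZ.\tag{12}$$
Define $Q(Z)=2\mathcal DZ-|Z|_G^2+|x|_G^2$ and $Z_0=x+U$. On $\{r\le\iota\}$, condition (7) gives
$$Q(Z_0)=2\big(\mathcal Dx-\langle x,U\rangle_G\big)-V\ \ge\ 2\operatorname{Tr}(WG)-V\ \ge\ \lambda.\tag{13}$$

(i) For $j\ge1$, let $\chi=\min\{1,(2-r/j)_+\}$. Expand the first square below, apply (12) to $\chi^2Z_0$, and integrate over $y$. This yields
$$\mathbb E|\chi(S+Z_0)+2W\nabla\chi|_G^2+\mathbb E\big[\chi^2(Q(Z_0)-\lambda)\big]=\mathbb E|\chi S+2W\nabla\chi|_G^2+\mathbb E\big[\chi^2(|x|_G^2-\lambda)\big].$$
Both integrands on the left are nonnegative. As $j\to\infty$, we have $\chi\uparrow1$ and $\mathbb E|W\nabla\chi|_G^2\le j^{-2}\mathbb E\operatorname{Tr}(WGW)\to0$. The triangle inequality in $L^2$, together with monotone and dominated convergence, gives the following identity in $[0,\infty]$:
$$\mathbb E|S+Z_0|_G^2+\mathbb E[Q(Z_0)-\lambda]=\mathbb E|S|_G^2+\mathbb E|\varepsilon|_G^2-\mathbb E\lambda.$$
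This proves (9). If (7) is an equality, then $Q(Z_0)-\lambda=\bar V-V$, which proves (10).

(ii) Let $\eta=\exp((r^2-\iota^2)/(2\tau))$, so that $\nabla\eta=\eta x/\tau$. Take $Z=(1-\eta)Z_0$ on $\{r\le\iota\}$ and $Z=0$ elsewhere. This field is Lipschitz and compactly supported. By (12),
$$0\le\int f|S+Z|_G^2=\int f\big(|S|_G^2+|x|_G^2-Q(Z)\big).$$
Let $\delta$ be the exponential in (11). It suffices to prove that $Q(Z)\ge\lambda-\delta\lambda_+$ almost everywhere, and then to integrate over $y$.

On $\{r<\iota\}$, by (13) and the choice of $\tau$,
$$\begin{aligned}Q(Z)&=(1-\eta)Q(Z_0)+\eta(1-\eta)|Z_0|_G^2+\eta|x|_G^2-\frac{2\eta}\tau\langle Wx,Z_0\rangle_G\\&\ge\lambda+\eta\big(\tfrac12|x|_G^2-\lambda\big).\end{aligned}$$
The choice of $\Lambda$ gives $\lambda r^2\le\Lambda|x|_G^2$. So the last bracket can be negative only where $r^2\le2\Lambda$, and there $\eta\le\delta$.

On $\{r>\iota\}$ we have $Q(Z)=|x|_G^2\ge0$. If this is smaller than $\lambda$, then $\iota^2\le\Lambda$. In that case $\delta\ge1$ and $\lambda-\delta\lambda_+\le0$. ∎

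In $\mathbb R^d$, take $U=0$, $W=F_B^{-1}$ and all constant $G$. Then (9) is the matrix inequality (1). On a curved space, scalar weights give closed forms.

**Corollary 1 (Closed-form bounds).** Suppose Assumption 1 holds, and that $\operatorname{Tr}F_B$ and the risk $\mathbb E\,d_R^2=\mathbb E\,d_R^2(\hat\theta,\theta)$ are finite. For (i) and (ii), let $\bar\kappa$ be prior-integrable with $\kappa(a,\theta)\le\bar\kappa(\theta)$ on $\{r\le\iota\}$, and put $T=\operatorname{Tr}F_B+\mathbb E\bar\kappa$.

(i) If $\iota=\infty$, then $T>0$ and $\mathbb E\,d_R^2\ge d^2/T$. Equality holds if and only if, almost surely, $\kappa=\bar\kappa$ and the posterior is $\mathcal{WN}(\hat\theta(y),(d/T)I)$.

(ii) If $\iota<\infty$, $\mathrm{Ric}\succeq0$ and $T>0$, then
$$\mathbb E\,d_R^2\ge\frac{d^2}T\Big(1-2\exp\Big(\frac d2-\frac{\iota^2T}{8d}\Big)\Big).$$

(iii) If $\mathcal M$ is simply connected, $d\ge3$, and all sectional curvatures are at most $-b<0$, then
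$$\mathbb E\,d_R^2\ge\frac{d^2}{\operatorname{Tr}F_B-\frac23d(d-1)b}.$$

*Proof.* Take $G=I$, $W=wI$ with $w>0$, and $U=w\nabla\log J$. By (3), condition (7) is an equality, and $V=w^2\kappa$.

(i) Inequality (9) reads $\mathbb E\,d_R^2\ge2dw-w^2T$ for all $w>0$. Thus $T>0$, and we take $w=d/T$. The first term of (10) vanishes exactly when $\nabla(fJe^{r^2/(2w)})=0$ for almost every $y$. This identifies the posterior.

(ii) Laplacian comparison gives $\langle x,\nabla\log J\rangle\le0$, and (4) gives $\bar\kappa\ge0$. Apply (11) with $w=d/T$, $\tau=4w$ and $\Lambda=2dw$.

(iii) Use instead $U=w\nabla\log J_b$, where $J_b=(\sinh(\sqrt b\,r)/(\sqrt b\,r))^{d-1}$. Laplacian comparison gives (7). Since $J_b$ increases with $r$, it also shows that $\Delta\log J_b$ is at least its value in constant curvature $-b$. So $V/w^2$ is at most the function $\kappa$ of that space. By Lemma 2 below, with the single coefficient $c_\alpha=(d-1)(d-3)\ge0$, this is at most $-\frac23d(d-1)b$. Optimize $w$ as in (i). ∎

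For example, equip $SO(3)$ with the rotation angle as distance. Then $J=(\sin(r/2)/(r/2))^2$ and $\kappa\equiv1$. Letting $\iota\uparrow\pi$ in (ii) gives
$$\mathbb E\,d_R^2\ge\frac9T\big(1-2e^{3/2-\pi^2T/24}\big),\qquad T=\operatorname{Tr}F_B+1.$$

Non-scalar weights recover the anisotropic curvature term of [1] with a controlled remainder.

**Corollary 2 (Anisotropic information).** Let $\mathcal M$ be compact and $f_{\rm prior}$ smooth and positive. Suppose Assumption 1 holds and $F_\theta=n\Gamma_\theta^{-1}$, where $n\ge1$ and $\Gamma\succ0$ is smooth. For each $\iota<\mathrm{inj}$ there are $c>0$ and a bounded function $\bar V_\iota$, both independent of $n$, such that every estimator satisfies
$$\mathbb E\,d_R^2\ge\frac{\mathbb E\operatorname{Tr}\Gamma}n-\frac{\mathbb E|\Gamma\nabla\log f_{\rm prior}+\operatorname{div}\Gamma|^2+\mathbb E\bar V_\iota}{n^2}-\frac{e^{-cn}}c.$$
Moreover, $\bar V_\iota\to\frac23\operatorname{Tr}(\Gamma R_m(\Gamma))$ uniformly as $\iota\to0$.

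*Proof.* Take $G=I$, $W=\Gamma/n$ and the corrector (8). It is linear in $W$, so $\bar V_\iota(\theta)=n^2\max_{a:\,r\le\iota}V(a,\theta)$ does not depend on $n$. The expansion of $\nabla x$ gives $\psi=-\frac13\langle\xi,R_m(W)\xi\rangle+O(|\xi|^3/n)$. Hence $U=-\frac13R_m(W)x+O(r^2/n)$ and $V(\theta,\theta)=\frac23\operatorname{Tr}(WR_m(W))$. The limit follows by uniform continuity. By compactness, $\tau=\Lambda=c'/n$ is admissible for some constant $c'$. Now apply (11) and (6). ∎

### C. Sharp matrix inequality on symmetric spaces

Consider first an irreducible symmetric space of noncompact type. Let $\mathfrak a\subset T_a\mathcal M$ be tangent to a maximal flat. Every $\theta$ can be moved to $\exp_aH$, with $H\in\mathfrak a$, by an isometry fixing $a$. The positive restricted roots $\alpha$ have multiplicities $m_\alpha$. They are normalized so that $\mathcal R(\cdot,H)H$ has eigenvalues $-\alpha(H)^2$ on $\mathfrak a^\perp$. Put
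$$\rho=\tfrac12\sum_{\alpha>0}m_\alpha\alpha,\qquad c_\alpha=m_\alpha(m_\alpha+2m_{2\alpha}-2),\qquad h(t)=\frac13-\frac1{t^2}+\frac1{\sinh^2t}.$$

The space is of *complex type* if it is the quotient of a complex simple Lie group by a maximal compact subgroup. Then all $c_\alpha=0$. It is *split* if all $m_\alpha=1$. Then all $c_\alpha=-1$. We write $\mathbb E_\sigma$ for expectation under $\mathcal{WN}(a,\sigma^2I)$.

**Lemma 2.** The gradient $\nabla\log J$ is bounded, $0<h(t)<\frac13$ for $t\neq0$, and
$$\kappa=\tfrac23\mathrm{Scal}-\sum_{\alpha>0}c_\alpha|\alpha|^2h(\alpha(H))=-4|\rho|^2+\sum_{\alpha>0}c_\alpha|\alpha|^2\big(\tfrac13-h(\alpha(H))\big).\tag{14}$$
Furthermore:

(a) As $\sigma\to0$, $\mathbb E_\sigma\kappa=\frac23\mathrm{Scal}+\frac{\sigma^2}{15}(|\mathcal R|^2-|\mathrm{Ric}|^2)+O(\sigma^4)$. As $\sigma\to\infty$, $\mathbb E_\sigma\kappa\to-4|\rho|^2$.

(b) If $|\mathcal R|\le|\mathrm{Ric}|$, then $\kappa\le\frac23\mathrm{Scal}$ everywhere.

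*Proof.* See Appendix A. ∎

Apply (10) to the prior $\mathcal{WN}(a,\sigma^2I)$, with no data, $\hat\theta=a$, and $w=\sigma^2$ as in Corollary 1. The square in (10) vanishes and the risk is $d\sigma^2$. This gives the information of the wrapped Gaussian:
$$\mathbb E_\sigma|s|^2=d/\sigma^2-\mathbb E_\sigma\kappa.\tag{15}$$

Every simply connected symmetric space of nonpositive curvature is a product
$$\mathcal M=\mathbb R^{d_0}\times\mathcal M_1\times\dots\times\mathcal M_\ell,$$
where $\mathcal M_i$ is irreducible of noncompact type and has dimension $d_i$. We say that an endomorphism has *block form* if it equals $A_0\oplus a_1I_{d_1}\oplus\dots\oplus a_\ell I_{d_\ell}$, with $A_0$ symmetric. Such endomorphisms define parallel fields, and $\mathrm{Ric}$ is one of them. Define
$$\bar C=\mathbb E[\varepsilon_0\varepsilon_0^T]\oplus\bigoplus_i\frac{\mathbb E|\varepsilon_i|^2}{d_i}I_{d_i},\qquad \bar F_B=\mathbb E[s_0s_0^T]\oplus\bigoplus_i\frac{\mathbb E|s_i|^2}{d_i}I_{d_i}.$$
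These matrices have the same traces as $C$ and $F_B$, and need no frame on the curved factors. Remark 1 shows that such averaging cannot simply be omitted. Finally, let $\kappa_i^*$ be the supremum of $\kappa$ on $\mathcal M_i$, and set $K=0\oplus\bigoplus_i(\kappa_i^*/d_i)I_{d_i}$.

**Theorem 2 (Sharp bound on symmetric spaces).** Consider models satisfying Assumption 1 with $\operatorname{Tr}F_B<\infty$, and estimators of finite risk.

(i) We always have $\bar F_B+K\succ0$ and $\bar C\succeq(\bar F_B+K)^{-1}$.

(ii) The inequality
$$\bar C\succeq\big(\bar F_B+\tfrac23\mathrm{Ric}\big)^{-1}\tag{16}$$
holds for all models and estimators if and only if $|\mathcal R|\le|\mathrm{Ric}|$ on every $\mathcal M_i$.

(iii) If $|\mathcal R|\le|\mathrm{Ric}|$ on $\mathcal M_i$, then $\kappa_i^*=\frac23\mathrm{Scal}_i$. If $\mathcal M_i$ is split, then $\kappa_i^*=-4|\rho_i|^2$. In both cases (i) fails for any smaller constant.

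(iv) Suppose every $\mathcal M_i$ is of complex type. Then (16) holds. Equality holds if and only if the posterior is almost surely $\mathcal{WN}(\hat\theta(y),C_0)$ for a fixed $C_0\succ0$ of block form. Every possible value of $\bar F_B$ occurs in such a model.

*Proof.* (i) Take $G$ and $W$ of block form, with scalars $g_i$ and $w_i$ on the curved factors. Let $U=\sum_iw_i\nabla\log J_i$. Then $\operatorname{div}W=0$, and (7) is an equality by (3). Also $V=\sum_ig_iw_i^2\kappa_i\le\operatorname{Tr}(GWKW)$. Theorem 1 gives
$$\operatorname{Tr}(G\bar C)\ge2\operatorname{Tr}(GW)-\operatorname{Tr}\big(GW(\bar F_B+K)W\big).$$
Let $\Pi$ project onto the nonpositive spectral subspace of $\bar F_B+K$. Taking $G=I$, $W=t\Pi$ and $t\to\infty$ shows that $\Pi=0$. Now take $W=(\bar F_B+K)^{-1}$. Then $\operatorname{Tr}(G(\bar C-W))\ge0$ for every $G\succ0$ of block form. Since $\bar C-W$ has block form, it is positive semidefinite.

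For the remaining parts, take any law for $y$, any measurable $a(y)$, and the posterior $\mathcal{WN}(a(y),C_0)$ with $C_0=A_0\oplus\bigoplus_i\sigma_i^2I_{d_i}$. Given $y$, the factors are independent. By (15), the estimator $\hat\theta=a(y)$ satisfies
$$\bar C=C_0,\qquad\bar F_B=C_0^{-1}-\Big(0\oplus\bigoplus_i\frac{\mathbb E_{\sigma_i}\kappa_i}{d_i}I_{d_i}\Big).\tag{17}$$

(ii) If every factor satisfies the condition, Lemma 2(b) gives $K=\frac23\mathrm{Ric}$. If $\mathcal M_i$ does not, Lemma 2(a) gives $\mathbb E_{\sigma_i}\kappa_i>\frac23\mathrm{Scal}_i$ for small $\sigma_i$. By (17), the $i$th block of $\bar F_B+\frac23\mathrm{Ric}$ is then positive and smaller than $\sigma_i^{-2}$. So (16) fails.

(iii) The two values follow from Lemma 2. By (17), any valid constant is at least $\mathbb E_\sigma\kappa_i$ for all $\sigma$. Let $\sigma\to0$ in the first case and $\sigma\to\infty$ in the second.

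(iv) Here $\kappa_i\equiv\frac23\mathrm{Scal}_i$, so (i) is (16), and (17) gives equality. By (i), every possible $\bar F_B$ equals $C_0^{-1}-\frac23\mathrm{Ric}$ for some $C_0\succ0$ of block form. Conversely, suppose equality holds. Apply (10) with $G=I$ and $W=\bar C$ to get $s=-\bar C^{-1}x-\nabla\log J$. Then $fJ\exp(\frac12\langle x,\bar C^{-1}x\rangle)$ has zero gradient, which identifies the posterior. ∎

**Remark 1.** In the triangular frame of [1], no positive definite matrix bounds the unaveraged $C$ from below for all estimators. Take $2\times2$ covariance matrices and a compactly supported prior. Write $\Sigma=\Xi\Xi^*$ with $\Xi$ upper triangular. The error coordinates are those of $M=\log(\Xi^{-1}\hat\Sigma\Xi^{-*})$. For the constant estimator $\hat\Sigma=\operatorname{diag}(e^t,1)$, only the $(1,1)$ entry of $e^M$ depends on $t$. If $\mu_1,\mu_2$ are the eigenvalues of $e^M$, then
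$$M_{12}=(e^M)_{12}\frac{\log\mu_1-\log\mu_2}{\mu_1-\mu_2}=O(te^{-t})$$
uniformly on the support. So two diagonal entries of $C$ tend to zero as $t\to\infty$, while $F_B$ stays fixed.

**Remark 2.** Suppose that $C=\sigma^2I$ and $F_B=\varphi I$ on the hyperbolic plane. Then (2) reads $\sigma^2(\varphi-\frac23)\ge1$, which is the scalar form of (16). Now take the prior $\mathcal{WN}(a,\sigma^2I)$, uninformative data, $\hat\theta=a$, and a frame transported radially from $a$. By $O(2)$ symmetry, $C$, $F_B$ and the matrix $\int\langle\nabla_{\Omega_j}(f\varepsilon),\Omega_i\rangle$ are all scalar. The last has trace $\int\operatorname{div}(f\varepsilon)=0$, so the hypotheses of [1] hold. However, (14) and (15) give $\varphi-\frac23<\sigma^{-2}$. The terms neglected in (2) therefore reverse the inequality in this example, for every $\sigma$.

## IV. Exact bounds for covariance matrix estimation

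Let $\mathcal H_p^{++}$, with $p\ge2$, be the manifold of Hermitian positive definite matrices with the affine invariant metric $\operatorname{Tr}(\Sigma^{-1}X\Sigma^{-1}Y)$. Denote its distance by $d_{\rm AI}$.

This manifold is the product of a line, with coordinate $p^{-1/2}\log\det\Sigma$, and the space $SL(p,\mathbb C)/SU(p)$ of complex type. The roots are $(H_i-H_j)/2$, each of multiplicity two. On the second factor,
$$\mathrm{Ric}=-\tfrac p2I,\qquad\kappa\equiv-4|\rho|^2=-\tfrac13p(p^2-1).\tag{18}$$
For real symmetric positive definite matrices, the curved factor is split. There (16) fails, and the best constant is $\kappa^*=-p(p^2-1)/12$.

### A. Gaussian data with an inverse Wishart prior

As in [1], let $y_1,\dots,y_n$ be independent $\mathcal{CN}(0,\Sigma)$ vectors given $\Sigma$. For $\nu>p$, the prior has Lebesgue density proportional to
$$(\det\Sigma)^{-\nu-p}\exp\big(-(\nu-p)\operatorname{Tr}(\Sigma^{-1}\Sigma_0)\big).$$

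**Theorem 3.** Every estimator satisfies
$$\mathbb E\,d_{\rm AI}^2(\hat\Sigma,\Sigma)\ \ge\ \frac1{n+\nu}+\frac{p^2-1}{n+\nu-p/3}.\tag{19}$$

*Proof.* We may assume the risk is finite. Put $N=n+\nu$ and $B=(\nu-p)\Sigma_0+\sum_ky_ky_k^*$. The Riemannian volume is proportional to $(\det\Sigma)^{-p}d\Sigma$. Up to a constant,
$$\log f=-N\log\det\Sigma-\operatorname{Tr}(\Sigma^{-1}B).$$
Therefore $\Sigma^{-1/2}s\,\Sigma^{-1/2}=\Sigma^{-1/2}B\Sigma^{-1/2}-NI$. This matrix has the same eigenvalues as $A-NI$, where $A=B^{1/2}\Sigma^{-1}B^{1/2}$.

Given the data, $A$ is complex Wishart, with $\mathbb E\,e^{-\operatorname{Tr}(AX)}=\det(I+X)^{-N}$. Hence $\mathbb EA=NI$ and $\operatorname{Var}\operatorname{Tr}(AX)=N\operatorname{Tr}X^2$ for Hermitian $X$. It follows that $\mathbb E|s|^2=Np^2$ and $\mathbb E s_0^2=N$. Thus $\bar F_B=NI$. Take the trace of (16) and use (18). ∎

When $p\to\infty$ and $p/(n+\nu)\to c$, the ratio of (19) to the flat expression $p^2/(n+\nu)$ tends to $(1-c/3)^{-1}$. Curvature is then a leading-order effect.

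### B. An attained minimax bound

On $\mathcal H_p^{++}$, every prior has information at least $4|\rho|^2$, since $|\rho|^2$ is the bottom of the spectrum of $-\Delta$. The curvature term of our bound cancels this cost exactly.

**Theorem 4.** Consider the Hermitian or real positive definite matrices with the affine invariant metric, and let $d$ be the dimension. Suppose $f(y|\cdot)\in W^{1,1}_{\rm loc}$ for almost every $y$, and $\operatorname{Tr}F_\Sigma\le t$ for all $\Sigma$, where $t>0$. Then every estimator, biased or not, satisfies
$$\sup_\Sigma\mathbb E_{y|\Sigma}\,d_{\rm AI}^2(\hat\Sigma,\Sigma)\ \ge\ d^2/t.\tag{20}$$
On $\mathcal H_p^{++}$, for every $t>0$, some model and estimator attain equality.

*Proof.* We may assume the supremum is finite. Use the prior $\mathcal{WN}(I,\sigma^2I)$. By (6) and (15), $\operatorname{Tr}F_B\le t+d/\sigma^2-\mathbb E_\sigma\kappa$. In both geometries, (14) gives $\kappa\le-4|\rho|^2$. By Corollary 1(i), the supremum is at least
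$$\frac{d^2}{t+d/\sigma^2-\mathbb E_\sigma\kappa-4|\rho|^2}.$$
Let $\sigma\to\infty$ and apply Lemma 2(a).

For attainment, let $\sigma^2=d/t$, and let $g(Y,\Sigma)$ be the density of $\mathcal{WN}(\Sigma,\sigma^2I)$ at $Y$. It is invariant under isometries acting on both arguments. It is also symmetric, because the geodesic symmetry about the midpoint exchanges $Y$ and $\Sigma$.

For the lower triangular Cholesky factorization $\Sigma=LL^*$, set
$$\Phi(\Sigma)=\prod_kL_{kk}^{2(2k-p-1)}.$$
Then $\Phi(LXL^*)=\Phi(\Sigma)\Phi(X)$. Hence $|\nabla\log\Phi|^2$ is constant, and its value at $I$ is $\sum_k(2k-p-1)^2=4|\rho|^2$. The function $\Phi$ is the Poisson kernel of this space. It satisfies $\int_{U(p)}\Phi(uXu^*)\,du=1$ for normalized Haar measure, which is Harish-Chandra's formula for the constant spherical function [16, Ch. IV].

Define $f(Y|\Sigma)=g(Y,\Sigma)\Phi(Y)/\Phi(\Sigma)$. Substitute $Y=LXL^*$ and average over $U(p)$. This shows that every isometry-invariant function of $(Y,\Sigma)$ has the same integral against $f(\cdot|\Sigma)$ as against $g(\cdot,\Sigma)$.

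Consequently, $f(\cdot|\Sigma)$ is a probability density, and $\hat\Sigma=Y$ has constant risk $d\sigma^2=d^2/t$. By the symmetry of $g$ and (15), we also have
$$\mathbb E_{Y|\Sigma}|\nabla_\Sigma\log g|^2=d/\sigma^2+4|\rho|^2.$$
Gaussian decay allows differentiation of $\int f(Y|\Sigma)\,dY=1$, which gives $\mathbb E_{Y|\Sigma}\nabla_\Sigma\log g=\nabla\log\Phi$. Therefore
$$\operatorname{Tr}F_\Sigma=\mathbb E_{Y|\Sigma}|\nabla_\Sigma\log g|^2-|\nabla\log\Phi|^2=d/\sigma^2=t.\qquad∎$$

## V. Numerical comparison

The table evaluates (19) for $p=5$, next to the values of the approximate intrinsic bound plotted in [1].

| $(\nu,n)$ | (40, 10) | (40, 34) | (40, 119) | (100, 10) | (100, 34) | (100, 119) |
|---|---|---|---|---|---|---|
| Approximation in [1] | 0.5050 | 0.3376 | 0.1560 | 0.2259 | 0.1852 | 0.1132 |
| Bound (19) | 0.5166 | 0.3453 | 0.1588 | 0.2306 | 0.1888 | 0.1150 |

The exact bound is larger in each case. Some Monte Carlo averages in [1] fall slightly below both rows, for instance 0.2245 at $(100,10)$. By Theorem 3, these averages underestimate the true risk.

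The inverse Wishart posterior is not a wrapped Gaussian, so (19) is strict for this model. By Theorem 2(iv), any improvement must use more about the model than $\bar F_B$.

## VI. Conclusion

We have replaced the approximate intrinsic Van Trees inequality by an exact bound that does not depend on the estimator. On nonpositively curved symmetric spaces, the correction $\frac23\mathrm{Ric}$ is valid at all noise levels precisely when every irreducible factor satisfies $|\mathcal R|\le|\mathrm{Ric}|$. For Hermitian covariance matrices, both the Bayesian bound and its minimax consequence are attained. We do not claim that Theorem 1 is optimal for general weights, or that the exponent in (11) is the best possible.

## Appendix A. Proof of Lemma 2

We compute $\kappa$, establish two inequalities for $h$, find the Gaussian averages, and then determine the sign of $\kappa-\frac23\mathrm{Scal}$.

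### A. Computation of $\kappa$

On the positive Weyl chamber, put $\Psi=\sum_{\alpha>0}m_\alpha\log\sinh\alpha$ and $\Psi_0=\sum_{\alpha>0}m_\alpha\log\alpha$. We use three classical facts, the first two from [16, Chs. I–II] and the third from [18, Part I, §2.1].

1. $\log J=\Psi-\Psi_0$.
2. On functions invariant under the isotropy group of $a$, the Laplacian of $\mathcal M$ acts as $\Delta_{\mathfrak a}+\langle\nabla\Psi,\nabla\cdot\rangle$. The Euclidean Laplacian $\Delta_E$ of $T_a\mathcal M$ acts as $\Delta_{\mathfrak a}+\langle\nabla\Psi_0,\nabla\cdot\rangle$. In both geometries, gradients are computed in $\mathfrak a$.
3. $|\nabla\Psi|^2+2\Delta_{\mathfrak a}\Psi=4|\rho|^2+\sum_{\alpha>0}c_\alpha|\alpha|^2/\sinh^2\alpha$.

By the first fact, $\nabla\log J=\sum_{\alpha>0}m_\alpha(\coth\alpha(H)-1/\alpha(H))\,\alpha$ is bounded. In the third, replace $H$ by $tH$, multiply by $t^2$ and let $t\to0$. This gives
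$$|\nabla\Psi_0|^2+2\Delta_{\mathfrak a}\Psi_0=\sum_{\alpha>0}c_\alpha|\alpha|^2/\alpha^2.$$
Substituting the first two facts into (4), we find
$$\begin{aligned}\kappa&=\big(|\nabla\Psi_0|^2+2\Delta_{\mathfrak a}\Psi_0\big)-\big(|\nabla\Psi|^2+2\Delta_{\mathfrak a}\Psi\big)\\&=-|\nabla_E\log J|^2-2\Delta_E\log J.\end{aligned}\tag{21}$$
The first line gives the second expression in (14), which extends to all $H$ by continuity. Evaluating at $H=0$, where $h=0$, and using (4) gives the first expression.

### B. Two inequalities for $h$

We have $\sinh^{-2}t=\sum_{k\in\mathbb Z}(t-i\pi k)^{-2}$ and, for $k\ge1$,
$$\int_0^\infty ue^{-\pi ku}\cos(tu)\,du=\frac{\pi^2k^2-t^2}{(\pi^2k^2+t^2)^2}.$$
Summing over $k$ gives
$$h(t)=\int_0^\infty(1-\cos tu)\,\frac{2u}{e^{\pi u}-1}\,du.$$
Thus $h(t)>0$ for $t\ne0$, and $h(t)=t^2/15+O(t^4)$ uniformly on $\mathbb R$. From its definition, $h<\frac13$ and $h(t)\to\frac13$ as $|t|\to\infty$.

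The function $k(t)=1-\cos t$ satisfies
$$2k(t)+2k(t')-k(t+t')-k(t-t')=2k(t)k(t')\ge0.$$
Integrating, we obtain
$$h(t+t')+h(t-t')\le2h(t)+2h(t'),\qquad h(2t)\le4h(t).\tag{22}$$

### C. Proof of (a)

The limit as $\sigma\to\infty$ follows from (14) by dominated convergence, since almost every tangent vector is regular.

Put $q=\sum_{\alpha>0}c_\alpha|\alpha|^4$. The Weyl group acts irreducibly on $\mathfrak a$, so
$$\sum_{\alpha>0}c_\alpha|\alpha|^2\alpha(H)^2=q|H|^2/\dim\mathfrak a.$$
By (14),
$$\mathbb E_\sigma\kappa=\tfrac23\mathrm{Scal}-\frac{qd}{15\dim\mathfrak a}\sigma^2+O(\sigma^4).$$

We now compute the same coefficient from the second line of (21). Let $P(\xi)=\operatorname{Tr}[(\mathcal R(\cdot,\xi)\xi)^2]$. Expanding $\log(\sinh t/t)$ gives
$$\log J=-\tfrac16\mathrm{Ric}(\xi,\xi)-\tfrac1{180}P(\xi)+O(|\xi|^6).$$
The quadratic part of $\kappa$ is therefore $-\frac19|\mathrm{Ric}\,\xi|^2+\frac1{90}\Delta_EP$.

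Let $\xi$ be standard Gaussian. Integration by parts gives $\mathbb E\Delta_EP=4\mathbb EP$. Wick's formula and the first Bianchi identity give $\mathbb EP=|\mathrm{Ric}|^2+\frac32|\mathcal R|^2$. The mean of the quadratic part is thus $(|\mathcal R|^2-|\mathrm{Ric}|^2)/15$. This proves (a), and shows that
$$qd/\dim\mathfrak a=|\mathrm{Ric}|^2-|\mathcal R|^2.\tag{23}$$

### D. Proof of (b)

By (23), the hypothesis is $q\ge0$. We must show that $\sum_{\alpha>0}c_\alpha|\alpha|^2h(\alpha(H))\ge0$. This is immediate if all $c_\alpha\ge0$, so assume that some $c_\alpha<0$. Such a root has multiplicity one.

We use two facts from the table of multiplicities [17, Ch. X]. If a root of non-maximal length has multiplicity one, then the space is split. In type $G_2$, all multiplicities are equal. A split space has $q<0$. So only the longest roots have $c_\alpha<0$, and the type is not $G_2$.

The Weyl orbits are the sets of roots of equal length. For an orbit $O$, define
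$$h_O(H)=\frac1{\#O}\sum_{\alpha\in O}\frac{h(\alpha(H))}{|\alpha|^2},\qquad q_O=\sum_{\alpha\in O,\ \alpha>0}c_\alpha|\alpha|^4.$$
Let $O_1$ be the orbit of longest roots, and let $O$ be any other orbit. We claim that $h_{O_1}\le h_O$. The root system has type $B$, $C$, $BC$ or $F_4$, so one of two cases occurs.

- $O_1=2O$. The claim is then the second inequality in (22).
- There are orthogonal $\beta,\gamma\in O$ with $\beta\pm\gamma\in O_1$. Apply the first inequality in (22) to $\beta(H)$ and $\gamma(H)$, and average over the Weyl group. This gives $2|\beta+\gamma|^2h_{O_1}\le4|\beta|^2h_O$. Since $|\beta+\gamma|^2=2|\beta|^2$, the claim follows.

Finally, $q_O\ge0$ for every $O\ne O_1$. Therefore
$$\sum_{\alpha>0}c_\alpha|\alpha|^2h(\alpha(H))=\sum_Oq_Oh_O(H)\ \ge\ q\,h_{O_1}(H)\ \ge\ 0.\qquad∎$$
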